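\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cZ}{\mathcal{Z}}
\DeclareMathOperator{\Att}{\mathsf{Att}}
\DeclareMathOperator{\clip}{\mathsf{clip}}
\DeclareMathOperator{\enc}{\mathsf{enc}}
\DeclareMathOperator{\dec}{\mathsf{dec}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}

\title{Large Weights Are Worth Exactly\\ a Logarithmic Factor in Depth}
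\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Attention with small weights is cheap to compute, and one would like to know what it gives up in return. [Alman and Song 2025] introduced layer collapse to study this question at constant depth, and concluded that skip connections are no substitute for large weights. We determine what large weights are worth when the depth may grow. On $n$ tokens, a layer with weights $\poly(n)$ and logits $O(\log n)$ is equivalent to $\Theta(\eta^{-1}\log n)$ layers with skip connections whose weights and logits are at most $\eta$.

The equivalence consists of two simulations. Every small-weight transformer with $L$ layers collapses to $O(1+\eta L/\log n)$ large-weight layers. Conversely, every large-weight transformer with $T$ layers and heads of moderate dimension expands to $O(\eta^{-1}T\log n)$ small-weight layers. Both simulations are accurate on every input and use width at most $n^\delta$, for any fixed $\delta>0$. Token-wise maps are arbitrary, and their weight is their Lipschitz constant. In particular, logarithmic depth with bounded weights has the same power as constant depth with large weights. Under the one-versus-two cycle conjecture, bounded weights need depth $\Omega(\log^2 n)$ for graph connectivity.
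\end{abstract}

\section{Introduction}

Large language models are deep stacks of attention layers joined by skip connections \cite{vsp17}. Attention is the only part of such a model in which tokens exchange information, so it largely decides both the cost of the model and what the model can express. We write it in a form that displays the size of the logits.

\begin{definition}[Attention head]\label{def:head}
For $u,u'\in\R^m$ let $\langle u,u'\rangle:=\frac1m\sum_{c=1}^m u_cu'_c$. A head of dimension $m$ and scale $\lambda\ge0$ consists of maps $q_i,k_i:\R^D\to[-1,1]^m$ and $v_i:\R^D\to[-1,1]$ for each position $i\in[n]$, all $1$-Lipschitz in $\ell_\infty$. On $X\in\R^{n\times D}$ with rows $x_i$, it outputs
\[
\Att(X)_i:=\frac{\sum_{j=1}^n e^{\lambda\langle q_i(x_i),k_j(x_j)\rangle}\,v_j(x_j)}{\sum_{j=1}^n e^{\lambda\langle q_i(x_i),k_j(x_j)\rangle}} .
\]
\end{definition}

\paragraph{The Size of the Weights Governs Running Time}
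Alman and Song \cite{as23} found a sharp transition for heads of dimension $O(\log n)$. At scale $o(\log n)$, attention can be approximated to error $1/\poly(n)$ in time $n^{1+o(1)}$. At scale $\Theta(\log n)$, the Strong Exponential Time Hypothesis rules out truly subquadratic time. It is therefore important to know how much expressive power is lost by keeping the weights small.

\paragraph{From Rank Collapse to Layer Collapse}
Dong, Cordonnier and Loukas \cite{dcl21} showed that small-weight attention networks without skip connections drive all tokens to a single point. Alman and Song \cite{as25} argued that skip connections leave a second weakness in place, which they named \emph{layer collapse}. Their theorem states that a network with weights at most $\eta$ is within $O(\eta)\|X\|_\infty$ of a one-layer network. They concluded that only large weights let a transformer use its depth.

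In that theorem the depth is a constant, and $O(\eta)\|X\|_\infty$ is also the order of the total distance that the tokens move. Two questions remain. Do small weights waste depth in a network that is deep enough to move its tokens far? And can enough depth make up for small weights?

\paragraph{The Exchange Rate Between Weights and Depth}
The answer to both questions is yes, and the two rates match. We work in the model of Sanford, Hsu and Telgarsky \cite{sht24}, in which token-wise maps are arbitrary and the resources are depth and width. We add one resource, the Lipschitz constant of each residual branch, which we call its weight. We call a transformer \emph{large} if its weights are $\poly(n)$ and its logits are $O(\log n)$. This is the hard regime of \cite{as23}, and it lets a head select a single token.

\begin{theorem}[Main result, informal]\label{thm:informal}
Fix $\delta>0$ and let $1/\polylog(n)\le\eta\le1$. Consider transformers of depth $\polylog(n)$ and width $n^{o(1)}$.
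\begin{itemize}
\item {\bf Collapse.} If $S$ has $L$ layers, with weights and logits at most $\eta$, then a large transformer with $O(1+\eta L/\log n)$ layers approximates $S$.
\item {\bf Expansion.} If $S$ is large, with $T$ layers and head dimension at most $2^{(\log n)^{0.99}}$, then a transformer with $O(\eta^{-1}T\log n)$ layers, with weights and logits at most $\eta$, approximates $S$.
\end{itemize}
In both parts the new width is at most $n^\delta$, and the error is $1/\poly(n)$ on every input.
\end{theorem}

The formal version, Theorem~\ref{thm:main}, is an equality between classes of tasks. It covers every weight bound $\eta$ from $1/\polylog(n)$ to $n$, and it can be summarized as follows:
\begin{center}
Depth $L$ and weight bound $\eta$ matter only through the product $L\log(1+\eta)$.
\end{center}

So layer collapse does occur in deep networks. The collapse theorem needs no smoothness or contraction, and it allows every logit scale $o(\log n)$. On the other hand, collapse to \emph{one} layer fails at depth $\Theta(\eta^{-1}\log n)$ (Corollary~\ref{cor:index}). From that depth on, skip connections can do the work of large weights.

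The theorem also gives new lower bounds. Two arguments give depth $\Omega(\log n)$ for bounded-weight transformers on connectivity. One is the low sensitivity of soft attention \cite{hah20}. The other is the conjectured round complexity of parallel computation \cite{sht24}. Our collapse theorem shows that the two bounds multiply, and the resulting $\log^2 n$ is tight for telling one cycle from two (Corollary~\ref{cor:cycles}).

\paragraph{Ideas of the Proofs}
With small logits, a sample of $s$ tokens predicts each attention output to accuracy about $s^{-1/2}$. This is far too coarse, since later layers can magnify an error by $e^{\Theta(\eta L)}$, which may exceed every power of $n$. We therefore keep a guess for the attention outputs of \emph{all} layers. One wide layer evaluates all the original heads on this guess, and the sample is used only to estimate the \emph{difference} between the guess and the truth. Each such round divides the error by $n^{\Omega(1)}$. To handle every input, we average over all samples. We compute this average with short messages that are Lipschitz functions of the tokens.

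For expansion, we write a large-scale exponential kernel as a signed sum of small-scale ones, and let the skip connections amplify what survives the cancellation. The depth is governed by the logarithm of the sum of the absolute coefficients. Using tensor powers of order $O(\log\log n)$ as queries and keys keeps this sum polynomial in $n$, even at the superpolynomial accuracy that many layers require.

\medskip
{\bf Roadmap.} Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:preli} sets up the model. Section~\ref{sec:perturb} analyzes sampled attention. Section~\ref{sec:collapse} proves collapse, and Section~\ref{sec:expand} proves expansion. Section~\ref{sec:together} derives the equivalence and its consequences, and Section~\ref{sec:concl} concludes.

\section{Related Work}\label{sec:related}

\paragraph{Depth of Transformers}
Sanford, Hsu and Telgarsky \cite{sht24} relate layers to rounds of massively parallel computation (MPC). They, and Merrill and Sabharwal \cite{ms25}, show that logarithmic depth solves connectivity. These results do not charge for the size of the weights. Hahn \cite{hah20} showed that with bounded weights and fixed depth, one token has influence $O(1/n)$ on another. Yang, Strobl, Chiang and Angluin \cite{ysca24} simulate hard attention by lowering the temperature, whereas we must keep the logits small. Lower bounds for one layer appear in \cite{pnp24,sht24b}. To our knowledge, neither part of Theorem~\ref{thm:informal} was known.

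\paragraph{Sampling Tokens}
Bohbot, Letrouit, Peyr\'e and Vialard \cite{blpv25}, and Levin and Chandrasekaran \cite{lc26}, bound the error of running a multi-layer transformer on sampled tokens. These are the results closest to our collapse theorem. Their errors decay polynomially in the sample size and are multiplied by the Lipschitz constants of later layers. They give no information once the product of these constants exceeds $\sqrt n$.

\paragraph{Parallel-in-Time Methods and Variance Reduction}
Our correction step has the form of the parareal iteration of Lions, Maday and Turinici \cite{lmt01}. Its coarse solver is a sampled control variate, as in the variance reduction of Johnson and Zhang \cite{jz13}. Layer-parallel methods have been used to train transformers \cite{jsc26}. Here the iteration contracts by a factor $n^{\Omega(1)}$ in the worst case, and it is itself carried out by a transformer.

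\paragraph{Summaries and Approximation Theory}
We aggregate along a tree, as is done with mergeable summaries \cite{ach13}. Cohen, DeVore, Petrova and Wojtaszczyk \cite{cdpw22} build Lipschitz encoders and decoders from covering numbers. Outside Hilbert space their accuracy loses a factor that grows with the entropy, which we cannot afford. We prove the variant we need using random shifts in the style of Miller, Peng and Xu \cite{mpx13}. Extracting monomials from an activation function by differentiating in a weight is classical \cite{llps93}, and tensor powers of queries and keys underlie the algorithm of \cite{as23}.

\section{Preliminaries}\label{sec:preli}

Section~\ref{sec:notation} fixes notation. Section~\ref{sec:model} defines transformers. Section~\ref{sec:ops} records two operations available to a large layer.

\subsection{Notation and Standard Facts}\label{sec:notation}

For a vector or array, $\|\cdot\|$ is the largest absolute value of an entry. Lipschitz constants refer to this norm unless we say otherwise. The map $\clip$ projects each entry onto $[-1,1]$. Logarithms are natural. In bounds of the form $\poly(\cdot)$ inside lemmas, the polynomial is absolute.

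\begin{fact}[Hoeffding]\label{fac:hoeffding}
The mean of $s$ independent copies of a $[-1,1]$-valued random variable differs from its expectation by more than $\tau$ with probability at most $2e^{-s\tau^2/2}$.
\end{fact}

\begin{fact}\label{fac:softmax}
Softmax is $1$-Lipschitz from $\ell_\infty$ to $\ell_1$.
\end{fact}
\begin{proof}
At a point with softmax $\pi$, the derivative in direction $u$ has $\ell_1$ norm $\E_{j\sim\pi}|u_j-\E_\pi u|$. This is at most the standard deviation of $u$ under $\pi$, which is at most $\|u\|$.
\end{proof}

\subsection{Transformers with Bounded Weights}\label{sec:model}

\begin{definition}[$(W,B)$-transformer]\label{def:transformer}
A $(W,B)$-layer has $H$ heads of scale at most $B$, whose outputs form $\Att(X)\in[-1,1]^{n\times H}$. It also has $W$-Lipschitz maps $f_i:\R^D\times\R^H\to\R^D$ with $\|f_i(0,0)\|\le W$. It acts by
\[
x_i\longmapsto x_i+f_i(x_i,\Att(X)_i).
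\]
A $(W,B)$-transformer of depth $L$ pads its input $X\in[-1,1]^{n\times d}$ with zero columns, applies $L$ such layers, and outputs a fixed set of columns. Its width is the largest of $D$, $H$ and the head dimensions. We call $W$ the weight bound and $B$ the logit bound, and we put
\[
\mu:=1+2B,\qquad \sigma:=1+\mu W .
\]
A layer or transformer is \emph{large} if $W=n^{O(1)}$ and $B=O(\log n)$.
\end{definition}

A head with vector values is a list of heads with scalar values. MLP sublayers, positional encodings and Lipschitz pre-normalization fit into the token-wise maps. A network from \cite{as25} with $H$ heads and $d\times d$ matrices with entries at most $\eta$ is an $(Hd\eta R,\,d^3\eta^2R^2)$-transformer, as long as its activations stay in $[-R,R]$ with $R\ge1$.

For a linear map, the Lipschitz constant is the largest total absolute weight entering a neuron. A bound on single entries would restrict little once the width can grow, since coordinates can be duplicated. Note also that the logit bound holds in every state. A network cannot evade it by inflating its activations.

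For $J=(j_1,\dots,j_s)\in[n]^s$, let $\Att^J$ be attention with both sums in Definition~\ref{def:head} taken over $J$, with multiplicity.

\begin{fact}\label{fac:lip}
In a $(W,B)$-layer, $\Att$ and $\Att^J$ are $\mu$-Lipschitz, and the layer is $\sigma$-Lipschitz. If $\|a\|\le1$, then $\|x+f_i(x,a)\|+2\le(1+W)(\|x\|+2)$.
\end{fact}
\begin{proof}
Moving $X$ by $\Delta$ moves the logits by at most $2B\Delta$ and the values by at most $\Delta$. Now apply Fact~\ref{fac:softmax}. For the last claim, $\|f_i(x,a)\|\le W+W\max\{\|x\|,1\}\le W(\|x\|+2)$.
\end{proof}

\subsection{Local Steps and Lookups}\label{sec:ops}

A \emph{local step} replaces each $x_i$ by $g_i(x_i)$, where $g_i$ is $n^{O(1)}$-Lipschitz and $\|g_i(0)\|\le n^{O(1)}$. This takes one large layer. A map defined on a box is extended by first projecting onto the box.

Fix codes $\chi_1,\dots,\chi_n\in\{\pm1\}^{O(\log n)}$ with $\langle\chi_j,\chi_{j'}\rangle\le1/2$ for $j\ne j'$. Random codes work, by Fact~\ref{fac:hoeffding}. A \emph{lookup} is a head of scale $C\log n$ in which each token uses its own code as key. A token with query $\chi_j$ puts weight at most $n^{1-C/2}$ on tokens other than $j$. Hence, if all values have magnitude at most $\nu$, it receives the value of token $j$ up to error
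\begin{equation}\label{eq:lookup}
2\nu\, n^{1-C/2}.
\end{equation}

Operations that write to disjoint columns can run in parallel. Their widths add, and their weight bound is the largest of the individual bounds.

\section{Perturbation Property of Sampled Attention}\label{sec:perturb}

Section~\ref{sec:difference} shows that a sample estimates a change in attention with small relative error. Section~\ref{sec:correct} uses this to improve a guess for many layers at once.

\subsection{Sampling a Difference}\label{sec:difference}

\begin{lemma}\label{lem:difference}
Fix a $(W,B)$-layer, matrices $X,Y\in\R^{n\times D}$ and $\tau>0$. Let $J$ be uniform in $[n]^s$. With probability at least $1-10nHe^{-s\tau^2/2}$,
\[
\big\|(\Att^J(X)-\Att^J(Y))-(\Att(X)-\Att(Y))\big\|\le 6\mu e^{6B}\tau\,\|X-Y\|.
\]
\end{lemma}
\begin{proof}
We may assume $\Delta:=\|X-Y\|>0$. Fix a head and a position $i$. Let
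\[
u_j:=e^{\lambda(\langle q_i(x_i),k_j(x_j)\rangle-1)}\in[e^{-2B},1],\qquad p_j:=u_jv_j(x_j),
\]
and define $u'_j,p'_j$ from $Y$ in the same way. The exponential is $1$-Lipschitz on $(-\infty,0]$, so $|u_j-u'_j|$ and $|p_j-p'_j|$ are at most $\mu\Delta$. Let $t_1,\dots,t_5$ be the means over $j\in[n]$ of the $[-1,1]$-valued sequences
\[
\frac{p_j-p'_j}{\mu\Delta},\qquad\frac{u_j-u'_j}{\mu\Delta},\qquad p'_j,\qquad u_j,\qquad u'_j .
\]
For this head,
\[
\Att(X)_i-\Att(Y)_i=\mu\Delta\Big(\frac{t_1}{t_4}-\frac{t_2t_3}{t_4t_5}\Big).
\]
The same identity holds for $\Att^J$ with means over $J$. On the box $[-1,1]^3\times[e^{-2B},1]^2$, the absolute partial derivatives of the bracket sum to at most $6e^{6B}$. Apply Fact~\ref{fac:hoeffding} to the five means, and take a union bound over heads and positions.
\end{proof}

\subsection{Correcting a Guess}\label{sec:correct}

A \emph{block} is a sequence of $L_0$ consecutive $(W,B)$-layers, with heads $\Att_\ell$ and maps $f^\ell_i$. Let $\Lambda\ge\sigma^{L_0}$. For an input $X\in\R^{n\times D}$ to the block, let $\cA(X)\in[-1,1]^{n\times L_0H}$ list the attention outputs of all its layers. By Fact~\ref{fac:lip}, $\cA$ is $\mu\Lambda$-Lipschitz.

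\begin{definition}[Replay]
Given $X$ and a guess $A=(A^1,\dots,A^{L_0})$ for $\cA(X)$, define $Y^\ell=\Gamma^\ell(X,A)$ by $Y^0:=X$ and $y_i^\ell:=y_i^{\ell-1}+f_i^\ell(y_i^{\ell-1},a_i^\ell)$. Put $\wh A^\ell:=\Att_\ell(Y^{\ell-1})$. The \emph{record} of token $i$ is $z_i:=(i,x_i,a_i,\wh a_i)$.
\end{definition}

The map $\Gamma^\ell$ acts on each token separately. By induction it is $(1+W)^\ell$-Lipschitz, and hence $\Lambda$-Lipschitz. The true states of the block are $\Gamma^\ell(X,\cA(X))$.

\begin{definition}[Corrected run]
Given also $J\in[n]^s$, let $\wt Y^0:=X$ and
\begin{equation}\label{eq:corrected}
\wt A^\ell:=\wh A^\ell+\Att^J_\ell(\wt Y^{\ell-1})-\Att^J_\ell(Y^{\ell-1}),\qquad
\wt y^\ell_i:=\wt y_i^{\ell-1}+f_i^\ell(\wt y_i^{\ell-1},\wt a_i^\ell).
\end{equation}
\end{definition}

Row $i$ of $\wt A$ depends only on $z_i$ and the sampled records. We write it as $\Psi(z_i;z_{j_1},\dots,z_{j_s})$. The function $\Psi$ is defined for any $s+1$ records with arbitrary real entries: run the replay and Eq.~\eqref{eq:corrected} on $s+1$ tokens that attend to the last $s$, each using its recorded position and its recorded $\wh a$.

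\begin{lemma}\label{lem:correct}
For every block, the following hold.
\begin{itemize}
\item {\bf Part 1.} $\Psi$ is $3\mu\Lambda^2$-Lipschitz in the real entries of the records.
\item {\bf Part 2.} Suppose $\|A-\cA(X)\|\le\rho$, and let $J$ be uniform in $[n]^s$. With probability at least $1-10nHL_0e^{-s\tau^2/2}$, we have $\|\wt A-\cA(X)\|\le6\mu\Lambda^2e^{6B}\tau\rho$.
\end{itemize}
\end{lemma}
\begin{proof}
Both parts compare two runs. Let $d_\ell$ be the distance between their states after layer $\ell$. Suppose that, for each $\ell$, the attention arguments given to $f^\ell$ in the two runs differ by at most $\mu(d_{\ell-1}+\zeta)$. Then $d_\ell\le d_{\ell-1}+W\mu(d_{\ell-1}+\zeta)$, that is, $d_\ell+\zeta\le\sigma(d_{\ell-1}+\zeta)$. So all the attention arguments differ by at most
\begin{equation}\label{eq:gronwall}
\mu\Lambda(d_0+\zeta).
\end{equation}

{\bf Proof of Part 1.} Move the records by at most $\xi$. Then each $Y^\ell$ moves by at most $\Lambda\xi$, so $\wt A^\ell$ moves by at most $\xi+\mu d_{\ell-1}+\mu\Lambda\xi$. Apply Eq.~\eqref{eq:gronwall} with $\zeta=2\Lambda\xi$ and $d_0\le\xi$.

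{\bf Proof of Part 2.} Let $X^\ell$ be the true states. Neither $X^\ell$ nor $Y^\ell$ depends on $J$, and $\|X^\ell-Y^\ell\|\le\Lambda\rho$. With the stated probability, Lemma~\ref{lem:difference} holds in every layer $\ell$ for the pair $X^{\ell-1},Y^{\ell-1}$. We have
\begin{align*}
\wt A^\ell-\Att_\ell(X^{\ell-1})={}&\big[\Att_\ell^J(\wt Y^{\ell-1})-\Att_\ell^J(X^{\ell-1})\big]\\
&+\big[\Att_\ell^J(X^{\ell-1})-\Att_\ell^J(Y^{\ell-1})-\Att_\ell(X^{\ell-1})+\Att_\ell(Y^{\ell-1})\big].
\end{align*}
With $d_\ell=\|\wt Y^\ell-X^\ell\|$, the first bracket has norm at most $\mu d_{\ell-1}$. The second has norm at most $\mu\zeta$ for $\zeta=6e^{6B}\tau\Lambda\rho$. Apply Eq.~\eqref{eq:gronwall} with $d_0=0$.
\end{proof}

\section{Layer Collapse Property}\label{sec:collapse}

Section~\ref{sec:refine} turns the corrected run into a deterministic transformer of constant depth. Section~\ref{sec:manyblocks} applies it to all blocks of a deep network at once. Throughout, $\delta\in(0,1)$ is fixed.

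\subsection{Refining One Block}\label{sec:refine}

A fixed sample can fail on some inputs, so we average over all samples. The next lemma, proved in Appendix~\ref{app:average}, computes such averages. Its cost depends on the Lipschitz constant $K$ only through $\log K$. This matters because $K$ may be superpolynomial in our application.

\begin{lemma}[Averaging over all samples]\label{lem:average}
Assume the following.
\begin{itemize}
\item $K,R\ge1$, $\gamma\in(0,1)$ and $\cZ=[n]\times[-R,R]^p$.
\item $\varphi:\cZ^{s+1}\to[-1,1]^{p'}$ is $K$-Lipschitz in its real arguments.
\item $\max\{s,p,p',1/\gamma,1/\delta,\log(2nKR)\}\le P\le n^{O(1)}$.
\end{itemize}
Then there are $O(1/\delta)$ large layers, of width $n^{\delta/2}\poly(P)$ and head dimension $O(\log n)$, with the following property. Whenever each token $i$ holds a point $z_i\in\{i\}\times[-R,R]^p$, they write at token $i$ a vector $u_i$ with
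\[
\big\|Ku_i-\E_{J\in[n]^s}\,\varphi(z_i;z_{j_1},\dots,z_{j_s})\big\|\le\gamma .
\]
\end{lemma}

\begin{lemma}[Refinement]\label{lem:refine}
Assume the following.
\begin{itemize}
\item A block has $L_0$ layers, width $w$ and head dimension $m$, and $\Lambda\ge\sigma^{L_0}$.
\item $R\ge1$, $\rho\in(0,2]$ and $\gamma\in(0,1)$.
\item $\max\{w,L_0,\Lambda,e^B,1/\gamma,1/\delta,\log(4nR/\rho)\}\le P\le n$.
\end{itemize}
Then there are $O(1/\delta)$ large layers, of width $n^{\delta/2}\poly(P)$ and head dimension $\max\{m,O(\log n)\}$, with the following property. From any $(X,A)$ with $\|X\|\le R$, $\|A\|\le1$ and $\|A-\cA(X)\|\le\rho$, they compute $A'$ with
\[
\|A'\|\le1,\qquad\|A'-\cA(X)\|\le\gamma\rho .
\]
\end{lemma}
\begin{proof}
A local step writes all the states $Y^\ell=\Gamma^\ell(X,A)$ in separate columns. One layer holding all $L_0H$ heads of the block then computes $\wh A$. Each token now has its record.

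Let $\varphi:=\clip((\Psi-a)/\rho)$, where $a$ is the guess in the first record. By Part 1 of Lemma~\ref{lem:correct}, $\varphi$ is $K$-Lipschitz for $K:=4\mu\Lambda^2/\rho$. Let $E:=(\cA(X)-A)/\rho$. Since $\|E\|\le1$, clipping does not increase the distance to $E$. Choose
\[
\tau:=\frac{\gamma}{18\mu\Lambda^2e^{6B}},\qquad s:=\big\lceil2\tau^{-2}\log(60nHL_0/\gamma)\big\rceil\le\poly(P).
\]
By Part 2 of Lemma~\ref{lem:correct}, $\varphi(z_i;z_{j_1},\dots,z_{j_s})$ is within $\gamma/3$ of the row $E_i$, except with probability $\gamma/6$. It is always within $2$ of $E_i$. So its expectation is within $2\gamma/3$ of $E_i$.

Lemma~\ref{lem:average}, with accuracy $\gamma/3$ and parameter $\poly(P)$, now gives $u_i$ with $\|Ku_i-E_i\|\le\gamma$. Set $a'_i:=\clip(a_i+\rho Ku_i)$. This is a local step, because $\rho K=4\mu\Lambda^2$. Since $\|\cA(X)\|\le1$, the result is within $\gamma\rho$ of $\cA(X)$.
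\end{proof}

\subsection{Refining All Blocks Together}\label{sec:manyblocks}

\begin{theorem}[Collapse]\label{thm:collapse}
For every $\delta\in(0,1)$ there are $c,C>0$ such that the following holds for all large $n$. Let $S$ be a $(W,B)$-transformer of depth $L$, width $w$ and head dimension $m$. Let $\epsilon\in(0,1)$, and suppose that $L,w,W,e^B$ and $\log(1/\epsilon)$ are at most $n^c$. Then there is an $(n^C,C\log n)$-transformer $S'$ of width at most $n^\delta$, head dimension at most $\max\{m,C\log n\}$, and depth at most
\[
C\Big(1+\frac{L\log\big(1+W(1+2B)\big)+\log(1/\epsilon)}{\log n}\Big),
\]
such that $\|S(X)-S'(X)\|\le\epsilon$ for every input $X$.
\end{theorem}
\begin{proof}
For large $n$ we have $\mu\le n^c$ and $\sigma\le n^{3c}$. Cut $S$ into blocks, ending a block as soon as its length $L_0$ satisfies $\sigma^{L_0}\ge n^c$. Every block can use $\Lambda:=n^{4c}$, and the number of blocks is $T\le1+L\log\sigma/(c\log n)$. For block $b$, let $\cA_b$ be its list of attention outputs and $\Gamma_b$ its replay through the last layer. Put
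\[
M:=n^{5c}\ge\mu\Lambda,\qquad\gamma_0:=\frac1{3M^2},\qquad\gamma:=\gamma_0^2,\qquad R:=3\sigma^L,\qquad r_{b,t}:=R\gamma_0^{\,t-2b}.
\]

{\bf Construction.} The network $S'$ keeps the padded input $X_0$. For each $b\in[T]$ it also keeps registers $A_b$ and $X_b$, which start at zero. In round $t=0,1,\dots$ it does the following for all $b$ in parallel.
\begin{enumerate}
\item Replace $A_b$ by the output of Lemma~\ref{lem:refine} on $(X_{b-1},A_b)$, with $\rho=\min\{2,2r_{b,t}\}$.
\item Replace $X_b$ by $\Gamma_b(X_{b-1},A_b)$, using the old $X_{b-1}$ and the new $A_b$. Clear the scratch columns.
\end{enumerate}
Step 2 is a local step, so a round takes $O(1/\delta)$ large layers.

{\bf Error.} We always have $\|A_b\|\le1$. Let $\ell_b$ be the number of layers in the first $b$ blocks. The inequalities $\|X_b\|+2\le3(1+W)^{\ell_b}$ hold at the start and are preserved by Fact~\ref{fac:lip}. So $\|X_b\|\le R$ throughout.

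Let $A_b^*$ and $X_b^*$ be the attention outputs and the final state of block $b$ in the true run of $S$, with $X_0^*=X_0$. They obey the same bounds. We claim that at the start of round $t$,
\[
\|A_b-A_b^*\|\le r_{b,t},\qquad\|X_b-X_b^*\|\le r_{b,t}\qquad\text{for all }b .
\]
This holds for $t=0$, because $r_{b,0}\ge R$. Assume it for $t$, and write $r=r_{b,t}$. Then
\[
\|X_{b-1}-X^*_{b-1}\|\le r_{b-1,t}=\gamma r,\qquad\text{so}\qquad\|\cA_b(X_{b-1})-A_b^*\|\le M\gamma r\le r .
\]
Hence $\|A_b-\cA_b(X_{b-1})\|\le\min\{2,2r\}$, and Lemma~\ref{lem:refine} applies. The new $A_b$ is within $2\gamma r+M\gamma r\le3M\gamma r$ of $A_b^*$. Since $\Gamma_b$ is $M$-Lipschitz, the new $X_b$ is within $3M^2\gamma r$ of $X_b^*$. Both bounds are at most $\gamma_0r=r_{b,t+1}$, which proves the claim.

{\bf Size.} Stop after $t^*:=2T+\lceil\log(R/\epsilon)/\log(1/\gamma_0)\rceil$ rounds, and read the output columns from $X_T$. The error is at most $r_{T,t^*}\le\epsilon$. Since $\log(1/\gamma_0)\ge10c\log n$, the depth is as claimed.

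Every $\rho$ that we used is at least $\gamma_0^{t^*}$. So Lemma~\ref{lem:refine} applies with $P=n^{O(c)}$, where the implied constant is absolute. The total width is $Tn^{\delta/2+O(c)}$ with $T\le n^c$. This is at most $n^\delta$ when $c$ is a small enough multiple of $\delta$.
\end{proof}

\begin{remark}[An explicit randomized version]\label{rem:random}
Suppose the activations of $S$ are bounded by $n^{O(1)}$. Then Lemma~\ref{lem:average} can be avoided if we accept failure probability $1/n$ on each input. Project the registers $X_b$ onto that range, which does not increase their errors. Hard-wire a fresh random $J$ for each round. A head of scale $0$ whose values vanish outside position $j$ returns exactly $v_j/n$, so one large layer broadcasts the sampled records exactly. Each token then sets $a_i'=\clip(\Psi)$. Part 2 of Lemma~\ref{lem:correct} and a union bound over rounds and blocks replace Lemma~\ref{lem:refine}. In this version the token-wise maps only evaluate the maps of $S$ on $s+1$ tokens.
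\end{remark}

\section{Layer Expansion Property}\label{sec:expand}

Section~\ref{sec:kernel} decomposes the exponential kernel. Section~\ref{sec:logits} uses the decomposition to reduce the logits. Section~\ref{sec:weights} uses skip connections to reduce the remaining weights.

\subsection{A Large-Scale Kernel as a Sum of Small-Scale Kernels}\label{sec:kernel}

\begin{lemma}\label{lem:kernel}
Assume the following.
\begin{itemize}
\item $0\le\lambda\le B$, $\beta\in(0,1]$, and $M$ is a positive integer.
\item $Q:=2M^2/\beta$ satisfies $Q^2\le2^M$.
\item $r:=\lceil\log_2Q\rceil$ and $\xi:=4Q^3e^{2B}2^{-M}$.
\end{itemize}
Then there are at most $r(M+1)^2$ polynomials $u_\nu(x)=\frac12(tx^r+t'x^j)$, each with its own $t,t'\in[-1,1]$ and $0\le j<r$, and real numbers $c_\nu$, such that
\[
\sum_\nu|c_\nu|\le Q^3e^{2B},\qquad\Big|e^{\lambda x}-\sum_\nu c_\nu e^{\beta u_\nu(x)}\Big|\le\xi\quad\text{for all }x\in[-1,1].
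\]
\end{lemma}
\begin{proof}
Let $Ig$ be the polynomial of degree at most $M$ that interpolates $g$ at the Chebyshev nodes $t_0,\dots,t_M\in[-1,1]$. We use two classical bounds on $[-1,1]$ \cite{riv90}. The bound on the Lebesgue constant gives $\sup|Ig|\le(M+1)\max_l|g(t_l)|$. Markov's inequality gives $\sup|p'|\le M^2\sup|p|$ for polynomials $p$ of degree at most $M$. Hence, for $0\le h\le M$, the linear functional
\[
g\longmapsto(2/\beta)^h(Ig)^{(h)}(0)=:\sum_lc_{h,l}\,g(t_l)
\]
satisfies $\sum_l|c_{h,l}|\le(M+1)Q^h\le Q^{h+1}$.

Apply it to $g(t)=e^{\beta ty/2}$ with $|y|\le1$. The Taylor polynomial of $g$ of degree $M$ is sent to $y^h$, and the remainder is at most $2^{-M}$ on $[-1,1]$. Therefore
\[
G_h(y):=\sum_lc_{h,l}\,e^{\beta t_ly/2}\qquad\text{satisfies}\qquad|G_h(y)-y^h|\le Q^{h+1}2^{-M}.
\]
In particular $|G_1(y)|\le2$.

For $0\le\ell\le M$, write $\ell=hr+j$ with $0\le j<r$. The choice of $r$ gives $Q^h\le2^\ell$. The product $G_h(x^r)G_1(x^j)$ is a combination of the functions $e^{\beta(t_lx^r+t_{l'}x^j)/2}$. Its absolute coefficients sum to at most $Q^{h+3}\le Q^32^\ell$. Its distance from $x^\ell$ is at most
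\[
(2Q^{h+1}+Q^2)2^{-M}\le3Q^32^\ell2^{-M}.
\]
Multiply by $\lambda^\ell/\ell!$ and sum over $\ell\le M$. The absolute coefficients sum to at most $Q^3e^{2B}$, and the errors sum to at most $3Q^3e^{2B}2^{-M}$. The omitted terms of $e^{\lambda x}$ contribute at most $\sum_{\ell>M}B^\ell/\ell!\le e^{2B}2^{-M}$.
\end{proof}

\subsection{Reducing the Logits}\label{sec:logits}

\begin{lemma}\label{lem:logits}
Keep the assumptions of Lemma~\ref{lem:kernel}, and suppose $n\ge2$ and $\xi\le e^{-B}/2$. Consider a $(W,B)$-layer of width $w$ and head dimension $m$. Then two $(W',\beta)$-layers compute its output, on every state, to error $4We^B\xi$. They have $W'=O((1+W)Q^3e^{5B})$, head dimension $2m^r$ and width $O(wrM^2m^r)$.
\end{lemma}
\begin{proof}
We treat all heads in parallel, so fix one. For $u_\nu(x)=\frac12(tx^r+t'x^j)$ and $q,k\in[-1,1]^m$, let
\[
q^\nu:=\big(t\,q^{\otimes r},\ t'\,q^{\otimes j}\otimes{\bf1}_m^{\otimes(r-j)}\big),\qquad k^\nu:=\big(k^{\otimes r},\ k^{\otimes j}\otimes{\bf1}_m^{\otimes(r-j)}\big).
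\]
These vectors lie in $[-1,1]^{2m^r}$, and $\langle q^\nu,k^\nu\rangle=u_\nu(\langle q,k\rangle)$. They are $r$-Lipschitz functions of the token's state. The first layer writes them in scratch columns, from which the heads of the second layer read them through $\clip$.

Softmax normalizes each head separately, so we first undo the normalization. Split $[n]$ into sets $I,I'$ of size at least $n/3$. Take a head of scale $\beta$ with queries $q_i^\nu$, keys $k_j^\nu$ on $I$, and keys $0$ on $I'$. Let $o$ be its output at token $i$ when the values are $v_j$ on $I$ and $0$ on $I'$. Let $o'$ be its output when the values are $0$ on $I$ and $1$ on $I'$. The two outputs have the same denominator, which is at most $en$. So $o'\ge1/(3e)$ and
\[
\frac1n\sum_{j\in I}e^{\beta\langle q_i^\nu,k_j^\nu\rangle}v_j=\frac{|I'|}{n}\cdot\frac{o}{o'} .
\]
Exchange $I$ and $I'$ and add. Four heads thus give the unnormalized mean over all $j\in[n]$. Four more give the same mean with $1$ in place of $v_j$.

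Combine these means with the coefficients $c_\nu$. By Lemma~\ref{lem:kernel}, we obtain numbers $\wt N,\wt Z$ within $\xi$ of
\[
N:=\frac1n\sum_je^{\lambda\langle q_i,k_j\rangle}v_j,\qquad Z:=\frac1n\sum_je^{\lambda\langle q_i,k_j\rangle}.
\]
Since $|N|\le Z$ and $\wt Z\ge e^{-B}/2$, we have $|\wt N/\wt Z-N/Z|\le2\xi/\wt Z\le4e^B\xi$. The second layer passes $\clip(\wt N/\wt Z)$ to $f_i$.

It remains to bound the weights. Before each division, project onto the ranges just established: $|o|\le1$, $o'\ge1/(3e)$, $|\wt N|\le2e^B$ and $\wt Z\ge e^{-B}/2$. The first division is then $O(1)$-Lipschitz, the combination is $Q^3e^{2B}$-Lipschitz, and the second division is $O(e^{3B})$-Lipschitz.
\end{proof}

\subsection{Reducing the Weights}\label{sec:weights}

\begin{lemma}\label{lem:weights}
Let $0<\eta\le W$ and $h:=\lceil\log((1+W)/\eta)/\log(1+\eta)\rceil$. A $(W,\beta)$-transformer of depth $T$ and width $w$ is computed exactly by an $(\eta,\beta)$-transformer of depth $T(h+1)$, width $(T+1)w$ and the same head dimension.
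\end{lemma}
\begin{proof}
Give each layer a fresh group of zero columns. One new layer runs the original heads on the previous group, and writes $(1+\eta)^{-h}(x_i+f_i(x_i,\Att(X)_i))$ in the fresh group. Its weight is at most $(1+\eta)^{-h}(1+W)\le\eta$. Then $h$ layers apply $y\mapsto y+\eta y$ to the fresh group.
\end{proof}

\begin{theorem}[Expansion]\label{thm:expand}
Fix $C\ge1$. Let $S$ be an $(n^C,C\log n)$-transformer of depth $T$, width $w$ and head dimension $m$. Let $0<\eta\le n$, $0<\beta\le1$ and $\epsilon\in(0,1)$. Suppose that $T,1/\eta,1/\beta$ and $\log(1/\epsilon)$ are at most $(\log n)^C$. Then there is an $(\eta,\beta)$-transformer $S'$ of depth
\[
O\Big(\frac{T\log n}{\log(1+\eta)}\Big),
\]
head dimension $(2m)^{O(\log\log n)}$ and width $w(2m)^{O(\log\log n)}$, such that $\|S(X)-S'(X)\|\le\epsilon$ for every input $X$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:logits} to every layer, with $W=n^C$ and $B=C\log n$. The original layers are $\sigma$-Lipschitz, so the final error is at most
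\[
T\sigma^T\cdot4We^B\xi=n^{O(T)}Q^32^{-M}.
\]
Some $M=\polylog(n)$ makes this at most $\epsilon$ and meets the assumptions of that lemma. Then $Q=\polylog(n)$, $r=O(\log\log n)$ and $W'=n^{O(1)}$. Now apply Lemma~\ref{lem:weights} to the resulting $2T$ layers.
\end{proof}

\begin{remark}[Only elementary maps are needed]\label{rem:elementary}
For $\eta\le1$, expansion does not depend on having arbitrary token-wise maps. Besides scaled copies of the maps of $S$, it uses products, linear combinations, and divisions. A linear combination can be computed at a small scale and then amplified, as in Lemma~\ref{lem:weights}. After rescaling, each division $y/z$ has $n^{-O(1)}\le z\le1$ and $|y|=O(z)$. Goldschmidt's iteration $(y,z)\mapsto((2-z)y,(2-z)z)$ preserves $y/z$ and squares $1-z$, so $O(\log n)$ steps give accuracy $e^{-n}$. Each step can be added to fresh columns in $O(1/\eta)$ equal parts. So linear maps and products of two clipped coordinates, with coefficients at most $\eta$, achieve the same depth bound.
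\end{remark}

\section{Putting It All Together}\label{sec:together}

Section~\ref{sec:equiv} states the equivalence. Section~\ref{sec:conseq} gives two consequences, which also show that the factor $\log n$ is necessary.

\subsection{The Equivalence}\label{sec:equiv}

A \emph{task} gives, for each $n$, a function from a set of $\pm1$ matrices with $n$ rows to $\pm1$ matrices with $n$ rows. A family of transformers \emph{solves} it if, for all large $n$, the error is at most $1/3$ on every input in that set. The family has \emph{narrow heads} if its head dimension is at most $2^{(\log n)^\alpha}$ for some constant $\alpha<1$.

\begin{definition}
$\mathsf{TF}_{\eta,\beta}[L]$ is the class of tasks that, for every $\delta>0$, are solved by a family of $(\eta,\beta)$-transformers with depth $O(L)$, width at most $n^\delta$ and narrow heads. $\mathsf{TF}_{\rm large}[T]$ is defined in the same way with large transformers of depth $O(T)$. Implied constants may depend on $\delta$.
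\end{definition}

\begin{theorem}[Formal version of Theorem~\ref{thm:informal}]\label{thm:main}
Let $T,\eta,\beta$ be functions of $n$ with $1\le T\le\polylog(n)$, $1/\polylog(n)\le\eta\le n$ and $1/\polylog(n)\le\beta\le1$. Then
\[
\mathsf{TF}_{\eta,\beta}\Big[\frac{T\log n}{\log(1+\eta)}\Big]=\mathsf{TF}_{\rm large}[T].
\]
\end{theorem}
\begin{proof}
A large transformer with error at most $1/2$ becomes exact after the local step $x\mapsto\clip(2x)$.

Take a task in the left class, and fix $\delta$. Let $c\le\delta$ be as in Theorem~\ref{thm:collapse}, and take a solution of width at most $n^c$. For those $n$ with $\eta>n^c$, it is already a large transformer of depth $O(T)$. For the other $n$, apply Theorem~\ref{thm:collapse} with $\epsilon=1/6$. The new depth is $O(T)$, because $\log(1+3\eta)\le3\log(1+\eta)$. The heads stay narrow.

Conversely, take an exact large solution of width at most $n^{\delta/2}$, and apply Theorem~\ref{thm:expand} with $\epsilon=1/3$. If $m\le2^{(\log n)^\alpha}$, then $(2m)^{O(\log\log n)}\le2^{(\log n)^{(1+\alpha)/2}}$ for large $n$. So the heads stay narrow and the width is at most $n^\delta$.
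\end{proof}

\subsection{Consequences}\label{sec:conseq}

In this section $1/\polylog(n)\le\eta,\beta\le1$. A lookup of $\pm1$ data can be made exact by the rounding step above.

In the task \textsc{Index}, token $2$ holds the code $\chi_j$ of some $j\ge3$, and each of the tokens $3,\dots,n$ holds a bit. Token $1$ must output the bit of token $j$. All other input and output entries are constant. The two lower bounds below use the standard arguments of \cite{hah20} and \cite{pnp24,sht24b}.

\begin{corollary}[Small weights need not collapse to one layer]\label{cor:index}
\textsc{Index} is solved by $(\eta,\beta)$-transformers of depth $O(\eta^{-1}\log n)$ and width $n^{o(1)}$. This depth is optimal at every width. One layer with weights and logits $n^{O(1)}$ needs $\Omega(n/\log n)$ heads to solve it.
\end{corollary}
\begin{proof}
Token $1$ looks up $\chi_j$, and then uses it as a query. Theorem~\ref{thm:expand} gives the upper bound.

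For the depth bound, flip the bit of token $j$. Let $d_\ell$ be the largest change at any other token after layer $\ell$. Every attention weight is at most $e^2/n$, so deleting token $j$ from a head changes its output by at most $2e^2/n$. By Fact~\ref{fac:lip}, the attention outputs at the other tokens change by at most $3d_{\ell-1}+30/n$. Hence $d_\ell+10/n\le(1+3\eta)(d_{\ell-1}+10/n)$. Since $d_0=0$ and $d_L\ge4/3$, we get $L=\Omega(\eta^{-1}\log n)$.

With one layer, the queries of token $1$ are fixed. The bits affect each of its heads through two numbers: the weighted mean of the values of tokens $3,\dots,n$, and the logarithm of their total weight. These lie in intervals of length $2$ and $2B$, and the head's output is $1$-Lipschitz in each. Cut the intervals into cells of length $1/(2+2W)$. Two bit strings that share all their cells give outputs within $1$ of each other for every $j$, so they must be equal. Thus $n^{O(H)}\ge2^{n-2}$.
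\end{proof}

In the task \textsc{Cycles}, $n$ is even, and the input is a graph on $[n]$ that is either one cycle or two cycles of length $n/2$. Each token holds the codes of its two neighbors and must output which case holds. This is a special case of connectivity.

In MPC, machines compute arbitrarily on their own memory and exchange messages in rounds. The \emph{one-versus-two cycle conjecture} \cite{gku19}, in the form of \cite[Conjecture 2.4]{sht24}, states that polynomially many machines with $O(n^\kappa)$ words each, for a constant $\kappa<1$, need $\Omega(\log n)$ rounds to distinguish the two cases.

\begin{corollary}[Depth $\log^2n$]\label{cor:cycles}
\textsc{Cycles} is solved by $(\eta,\beta)$-transformers of depth $O(\eta^{-1}\log^2n)$ and width $n^{o(1)}$. Under the one-versus-two cycle conjecture, there is $c>0$ such that $(\eta,\beta)$-transformers of width at most $n^c$ need depth $\Omega(\eta^{-1}\log^2n)$.
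\end{corollary}
\begin{proof}
Let $\pi$ send each directed edge $(u,v)$ to the next directed edge $(v,u')$, where $u'\ne u$. There are two cycles exactly when $\pi^{n/2}$ fixes a directed edge, and then it fixes all of them. Store a power of $\pi$ by giving each token its values on the two edges leaving that token. Two stored powers can be composed with $O(1)$ layers of lookups and local steps. Here we use that any map between $\pm1$ vectors is $1$-Lipschitz, and extends to real vectors by McShane's theorem. Repeated squaring takes $O(\log n)$ large layers. Now apply Theorem~\ref{thm:expand}.

For the lower bound, take $c$ from Theorem~\ref{thm:collapse} with $\delta=1/8$. A solution of depth $L\le n^c$ gives a large solution of depth $T=O(1+\eta L/\log n)$ and width $n^{1/8}$. We may assume $T\le\log n$, as otherwise we are done. Each layer is $n^{O(1)}$-Lipschitz, so $O(\log^2n)$ bits per number determine the sign of the output.

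As in \cite[Theorem 3.4]{sht24}, a layer takes $O(1)$ MPC rounds with memory $\sqrt n$. Use one machine for each token and one for each pair of tokens. Distribute the queries, keys and values, and add up the numerators and denominators, along trees of degree $n^{1/8}$. The conjecture gives $T=\Omega(\log n)$.
\end{proof}

\section{Conclusion}\label{sec:concl}

Depth and weight size are interchangeable resources for transformers with skip connections. Layer collapse, proposed in \cite{as25} for constant depth, holds for deep networks in a quantitative form: each run of $\eta^{-1}\log n$ small-weight layers can be traded for a constant number of large ones. The trade can also be made in reverse. In this model, the expressive advantage of large weights is therefore exactly a factor $\Theta(\eta^{-1}\log n)$ in depth.

\appendix
\begin{center}
\textbf{\LARGE Appendix}
\end{center}

{\bf Roadmap.} Appendix~\ref{app:compress} constructs Lipschitz encoders and decoders. Appendix~\ref{app:average} uses them to prove Lemma~\ref{lem:average}. Appendix~\ref{app:limits} lists limitations, and Appendix~\ref{app:impact} comments on broader impact.

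\section{Lipschitz Compression of a Convex Set}\label{app:compress}

In this section, distances in $\cC$ are measured in the norm of its ambient space.

\begin{lemma}\label{lem:compress}
Assume the following.
\begin{itemize}
\item $\cC$ is a nonempty convex subset of the unit ball of a normed space. For each $t>0$, it contains a finite $t$-net of size $N(t)$.
\item $\theta\in(0,1]$, $\alpha:=\theta^{-1}\log(100N(\theta))$ and $N':=N(1/(20\alpha))$.
\item $\kappa:=\frac52\log(2N'/\theta)$ and $p_0:=\lceil2\log_2N'\rceil+1$.
\end{itemize}
Then there are a $1$-Lipschitz map $\enc:\cC\to[-1,1]^{p_0}$ and a $2\alpha\kappa$-Lipschitz map $\dec:\R^{p_0}\to\cC$ such that $\|\dec(\enc(x))-x\|\le6\theta$ for all $x\in\cC$.
\end{lemma}
\begin{proof}
Let $U$ be the $\theta$-net and $U'$ the $1/(20\alpha)$-net.

{\bf Encoder.} Let $(g_u)_{u\in U}$ be independent Gumbel variables, with $\Pr[g_u\le t]=\exp(-e^{-t})$. We use two standard properties. For fixed reals $t_u$, the maximizer of $g_u+t_u$ has law proportional to $e^{t_u}$. The maximum is a shifted Gumbel variable, so its density is at most $1/e$. Define the $\alpha$-Lipschitz function
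\[
h(x):=\max_{u\in U}\,(g_u-\alpha\|x-u\|).
\]
Let $h^\circ(x)$ be the same maximum over those $u$ with $\|x-u\|\le2\theta$. Some $u$ lies within $\theta$ of $x$, so
\[
\Pr[h(x)\ne h^\circ(x)]\le|U|e^{-2\alpha\theta}/e^{-\alpha\theta}=1/100 .
\]
If $\|x-x'\|>4\theta$, then $h^\circ(x)$ and $h^\circ(x')$ depend on disjoint sets of variables and are independent. Hence
\[
\Pr\big[|h(x)-h(x')|\le1/2\big]\le1/e+2/100<1/2 .
\]
Take $p_0$ independent copies of $h$, and a union bound over pairs in $U'$. This gives an $\alpha$-Lipschitz map $F:\cC\to\R^{p_0}$ such that
\begin{equation}\label{eq:separate}
u,u'\in U',\quad\|u-u'\|>4\theta\qquad\Longrightarrow\qquad\|F(u)-F(u')\|>1/2 .
\end{equation}
Fix $x_0\in\cC$ and let $\enc(x):=(F(x)-F(x_0))/(2\alpha)$. Its entries lie in $[-1,1]$, since $\cC$ has diameter at most $2$.

{\bf Decoder.} For $y\in\R^{p_0}$, let $G(y)\in\cC$ be the average of the points $u\in U'$ with weights proportional to $e^{-\kappa\|y-F(u)\|}$. By Fact~\ref{fac:softmax}, $G$ is $\kappa$-Lipschitz. Let $\dec(y):=G(2\alpha y+F(x_0))$, so that $\dec(\enc(x))=G(F(x))$.

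Given $x$, pick $u_0\in U'$ with $\|x-u_0\|\le1/(20\alpha)\le\theta$. Then $\|F(x)-F(u_0)\|\le1/20$. By Eq.~\eqref{eq:separate}, every $u\in U'$ farther than $4\theta$ from $u_0$ has $\|F(x)-F(u)\|\ge9/20$. These points have total weight at most $N'e^{-2\kappa/5}=\theta/2$. Therefore $\|G(F(x))-x\|\le\theta+4\theta+2\cdot\theta/2=6\theta$.
\end{proof}

\section{Proof of Lemma~\ref{lem:average}}\label{app:average}

\begin{proof}
{\bf Summaries.} Let $\cT$ be the set of functions $\cZ\to[-1,1]$ obtained from one coordinate of $\varphi$ by fixing all arguments except one of the last $s$. Define
\[
\Phi(z):=(t(z))_{t\in\cT}\in\ell_\infty(\cT).
\]
This map is $K$-Lipschitz in the real entries of $z$. For a finitely supported distribution $\nu$ on $\cZ$, let $\Phi(\nu):=\E_{z\sim\nu}\Phi(z)$. The set $\cC$ of all such points is convex and lies in the unit ball.

Let $V(z,\nu):=\E\,\varphi(z;z'_1,\dots,z'_s)$, where the $z'_l$ are independent with law $\nu$. Changing their laws one at a time gives
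\begin{equation}\label{eq:hybrid}
\|V(z,\nu)-V(z,\nu')\|\le s\,\|\Phi(\nu)-\Phi(\nu')\|.
\end{equation}
So $V$ is a well-defined function on $\cZ\times\cC$. It is $K$-Lipschitz in the first argument and $s$-Lipschitz in the second. The average we need at token $i$ is $V(z_i,\frac1n\sum_j\Phi(z_j))$.

{\bf Nets.} Let $\theta\in(0,1]$. Choose a grid $\cZ_\theta\subset\cZ$ such that rounding to it keeps the position and moves the real entries by at most $\theta/(8K)$. We can take $\log|\cZ_\theta|\le\poly(P,1/\theta)$. Rounding the fixed arguments shows that every $t\in\cT$ is uniformly within $\theta/8$ of a member of a set $\cT_\theta\subset\cT$ of size at most $p's|\cZ_\theta|^s$.

Given $\nu$, Fact~\ref{fac:hoeffding} and a union bound give a multiset of $O(\theta^{-2}\log(2|\cT_\theta|))$ points whose averages match those of $\nu$ on $\cT_\theta$ to within $\theta/2$. (This is Maurey's empirical method.) They then match on all of $\cT$ to within $3\theta/4$. Rounding the points to $\cZ_\theta$ adds at most $\theta/8$. Counting multisets, we find that $\cC$ contains a $\theta$-net with $\log N(\theta)\le\poly(P,1/\theta)$.

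Put $h:=\lceil2/\delta\rceil$ and $\theta:=\gamma/(7hs)$. Lemma~\ref{lem:compress} gives maps $\enc$ and $\dec$ for which $p_0$ and the Lipschitz constant of $\dec$ are at most $\poly(P)$.

{\bf Merging.} Arrange $[n]$ as the leaves of a tree of intervals of height $h$, in which each node has at most $\lceil n^{\delta/2}\rceil$ children. Each node $I$ gets an estimate $x_I\in\cC$ of $\frac1{|I|}\sum_{j\in I}\Phi(z_j)$. This estimate is never stored. The first token of $I$ stores only the message $\enc(x_I)/K$, in columns reserved for that level, and the other tokens keep zeros there.

At a leaf, $x_{\{j\}}:=\Phi(z_j)$, and a local step writes the message. Each higher level takes one layer. The first token of $I$ looks up the message of each child $I'$ and receives a vector $y_{I'}$. Its own message is defined by
\[
x_I:=\sum_{I'}\frac{|I'|}{|I|}\,\dec(Ky_{I'})\in\cC .
\]
At the root, every token makes these lookups, and token $i$ writes $u_i:=V(z_i,x_{[n]})/K$.

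{\bf Error.} All messages have magnitude at most $1/K$. By Eq.~\eqref{eq:lookup}, $\|Ky_{I'}-\enc(x_{I'})\|\le2n^{1-C/2}$. For a large enough constant $C$, this moves the output of $\dec$ by at most $\theta$. Hence $\|\dec(Ky_{I'})-x_{I'}\|\le7\theta$. The error grows by at most $7\theta$ per level, so it is at most $7h\theta=\gamma/s$ at the root. Eq.~\eqref{eq:hybrid} gives the claimed accuracy.

{\bf Size.} The factors of $K$ cancel in every map. The leaf map $z\mapsto\enc(\Phi(z))/K$ is $1$-Lipschitz. The maps at inner nodes multiply by $K$, apply a $\poly(P)$-Lipschitz map, and divide by $K$. The root map does the same with the messages, and it is $1$-Lipschitz in $z_i$. All of these maps have outputs bounded by $1$, so every layer is large. Each layer uses $\lceil n^{\delta/2}\rceil p_0$ heads of dimension $O(\log n)$.
\end{proof}

\section{Limitations}\label{app:limits}

Depth here counts attention layers, and token-wise maps are charged only for their Lipschitz constants. The maps in the deterministic collapse theorem are built from nets and need not be efficiently computable. Remark~\ref{rem:random} gives efficient maps at the price of randomness, and Remark~\ref{rem:elementary} shows that expansion needs only elementary maps. Some freedom of this kind appears necessary for collapse. A small-weight ReLU network of logarithmic depth can evaluate Boolean formulas inside one token, while standard constant-depth, log-precision transformers lie in $\mathsf{TC}^0$ \cite{ms23}.

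The equivalence is proved for polylogarithmic depth, narrow heads, and logits $O(\log n)$ on the large side. We do not know whether polynomially large logits can be removed at the same cost. As in \cite{as25}, attention is unmasked and arithmetic is over the reals. The lower bound in Corollary~\ref{cor:cycles} is conditional, and all other results are unconditional.

\section{Broader Impact}\label{app:impact}

These results are asymptotic statements about which functions transformers can represent. They make no claim about which networks training will find, and they raise no specific societal concern that we know of.

\end{document}
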